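# Quantile Regression with Unrestricted Individual Effects: Generic Identification from Four Periods with Repeated Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies linear panel quantile regression with fixed $T$ when each individual has outcome distributions of arbitrary shape. Outcomes are time homogeneous and independent over time given the individual. For finitely supported regressors, and densities bounded above and below on common supports, we obtain a dichotomy. If $T\ge4$ and the histories that repeat a regressor value satisfy a rank condition, the slope is point identified at a Baire-generic data generating process. Otherwise, a restriction on one quantile identifies it at no process whose individual effect takes more than $T$ values at each history. The positive result requires completeness only of the true process, and under that condition it extends to continuous regressors. We also give a confidence set with finite-sample coverage in the unrestricted model, which shrinks to a point whenever the slope is identified. Its diameter is $O_p(N^{-1/4}\log^2N)$ if the data follow the correlated effects model of Harding and Lamarche (2015), with normal, logistic or similar errors and a finite design rich enough in histories that repeat two values. For a binary regressor and suitably analytic densities, assuming that model cannot improve the exponent $1/4$.

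JEL: C14, C21, C23

Keywords: Panel Data, Quantile Regression, Incidental Parameters, Completeness

## 1. Introduction

Scanner and administrative records follow many households over a few periods. Households differ in the level of their outcomes, and also in their spread and shape. This paper asks whether a short panel can determine a quantile slope when these differences are left unrestricted.

Harding and Lamarche (2015) begin with an individual effect that varies freely with the quantile. They then reduce it to a function of the regressors plus an independent location shift, trading misspecification against incidental parameters. The literature has responded to this trade-off in three ways.

The first lets $T$ grow (Koenker (2004), Kato, Galvao and Montes-Rojas (2012), Galvao, Gu and Volgushev (2020), Chiang and Wu (2026)). The second keeps $T$ fixed and makes the heterogeneity low-dimensional (Evdokimov (2010), Canay (2011), Arellano and Bonhomme (2016)). These results compare the true structure only with others that obey the same restriction. The third leaves the heterogeneity free and obtains bounds (Rosen (2012), Chernozhukov, Fernández-Val, Hahn and Newey (2013)). Khan and Tamer (2026) characterize the sharp bounds under arbitrary serial dependence. They obtain a point when regressor changes are unbounded and the composite residual is bounded.

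We keep $T$ fixed and the heterogeneity free. Like Harding and Lamarche, we maintain time homogeneity and independence over time given the individual.

Our first result is that four periods can then identify the slope. Two of them must have equal regressors, exactly or in the limit, and the true process must satisfy a completeness condition and mild regularity conditions. Competing structures need not be complete, and the heterogeneity may have any dimension.

The second result shows that these design requirements are the right ones. For finitely supported regressors and densities bounded above and below on common supports, we compute the dimension of the identified set at a generic process. It is zero exactly when $T\ge4$ and the histories with a repeated value have full within rank. The converse concerns the model that restricts a single quantile. The positive part also holds when all quantiles are linear.

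The third result concerns inference. A confidence set that ignores the correlated effects restriction has diameter $N^{-1/4}$, up to logarithms, when the restriction happens to hold. This requires regular errors with exponentially decaying characteristic functions, and a finite design in which the histories that repeat two values have full rank. With a binary regressor and analytic densities, no procedure that assumes the restriction has a better exponent.

The closest earlier result is due to Vandermeulen and Scott (2019). They show that four draws per group determine a finite mixture of linearly independent distributions among all finite mixtures, and that three need not. Theorem 5 below is a counterpart for continuous mixtures, and Lemma 4 borrows their use of distributions lying on a line.

Several other ideas have earlier sources. Our sign inequality is of the kind used by Rosen (2012), and repeated regressor values are used by Evdokimov (2010). Hu and Schennach (2008) impose completeness on every candidate latent structure. Its genericity is studied by Chen, Chernozhukov, Lee and Newey (2014) and Andrews (2017). The confidence set is a projection in the manner of Donoho (1988). Its analysis combines the Fourier approach of Kotlarski (1967) with the linearity test of Blum, Luby and Rubinfeld (1993). The exponent $1/4$ is familiar from Li (1989).

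Section 2 describes the model and the confidence set. Section 3 states the main results, Section 4 allows the slopes themselves to be heterogeneous, and Section 5 concludes. Proofs are in the Appendix.

## 2. Models and Estimators

We observe $N$ independent copies of $(y,z)$, where $y=(y_1,\dots,y_T)$ and $z=(x,w)$. The history $x=(x_1,\dots,x_T)$ collects regressors $x_t\in\mathbb R^p$ without an intercept, and $w$ is time invariant. The support of $z$ is $\mathcal Z$.

An individual's *type* is $A=(\alpha,F_1,\dots,F_T)$, where $\alpha$ is a number and the $F_t$ are distributions on the line. Given $(z,A)$, the outcomes are independent with laws $F_t$. A *structure* is any joint law of $(z,A)$. Fix $\tau\in(0,1)$.

**ASSUMPTION 1.** *There are a vector $b$, the slope, and a positive function $\ell$ such that, with $\xi_t=x_t'b+\alpha$, almost surely for all $t$ and $r>0$,*
$$F_t((-\infty,\xi_t-r))\le\tau-\ell(r),\qquad F_t((\xi_t+r,\infty))\le1-\tau-\ell(r).$$

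**ASSUMPTION 2.** *For a continuous function $\kappa$ with $\kappa(0)=0$, the Lévy distance between $F_s$ and $F_t$ is almost surely at most $\kappa(\|x_s-x_t\|)$.*

Assumption 1 makes $\xi_t$ the *unique $\tau$-quantile* of $F_t$, meaning that $F_t(c)<\tau$ for $c<\xi_t$ and $F_t(c)>\tau$ for $c>\xi_t$. Assumption 2 is time homogeneity.

The true structure satisfies both assumptions and has slope $\beta=\beta(\tau)$. The *identified set* $\mathcal B$ contains the slopes of all structures that satisfy them, for any $\ell$ and $\kappa$, and generate the true law of $(y,z)$.

**Example 1.** Let $y_t=x_t'\beta(u_t)+\alpha(u_t)$, where the right side increases in $u_t$ and $\alpha(\cdot)$ is an arbitrary random function. The $u_t$ are independent uniform variables, independent of $(z,\alpha(\cdot))$. Evaluating two periods at the same $u$ shows that Assumption 2 holds. Assumption 1 holds if the densities are uniformly positive near the $\tau$-quantile.

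**Example 2.** The correlated effects model in equation (5.8) of Harding and Lamarche (2015) is the special case
$$y_t=e_t+a,\qquad e_t=x_t'\beta(u_t)+w'\delta(u_t)+g(x,u_t),$$
with $a$ independent of $z$. We call the conditional laws of the $e_t$ given $z$ the *error laws*.

At a given $z$, let $H_t$ be the closure of $\{\int k\,dF_t:k\text{ bounded and measurable}\}$ in the space of square integrable functions of the type. Period $t$ is *complete* if $H_t$ is the whole space. It *resolves* $\alpha$ if $H_t$ contains every bounded function of $\alpha$. This weaker property says that $E[h(A)\mid y_t,z]=0$ implies $E[h(A)\mid\alpha,z]=0$.

### 2.1. Estimation procedure

Define the probability density
$$\varpi(s)=\frac1{2\pi|s|(1+\log^2|s|)}.$$
Let $\pi_y$ be the equal mixture of $\mathcal N(0,I_T)$ and the law of $M(s,v)'$. Here $M$ is uniform on $\{-1,0,1\}^{T\times2}$, the variables $s$ and $v$ have density $\varpi$, and the three are independent. Let $\pi_z$ be standard normal. For two laws of $(y,z)$, let $d$ be the $L^2(\pi_y\otimes\pi_z)$ distance between their characteristic functions.

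Choose $\ell$, $\kappa$ and a level $\gamma\in(0,1)$. The confidence set $\mathcal C_N$ contains the slopes of all structures that

1. satisfy Assumptions 1 and 2 with these $\ell$ and $\kappa$,
2. give $z$ its empirical distribution, and
3. generate a law within $d$-distance $(\gamma N)^{-1/2}$ of the empirical law of $(y,z)$.

No individual effect is estimated, and there is no bandwidth or penalty.

## 3. Identification and Asymptotic Precision

The next condition is imposed only on the true structure. Its first part is automatic when $\mathcal Z$ is finite.

**ASSUMPTION 3.** *The conditional law of $A$ given $z$ is weakly continuous on $\mathcal Z$. For each $z\in\mathcal Z$ there is $C$ such that, almost surely, $|F_t(\xi_t+r)-\tau|\le C|r|$ for all $r$ and $t$.*

**THEOREM 1.** *Let $T\ge4$ and let the true structure satisfy Assumptions 1–3. Suppose that at $z^*\in\mathcal Z$ two periods have equal regressors and resolve $\alpha$. Then*
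$$(x_s^*-x_t^*)'(b-\beta)=0\qquad\text{for all }s,t\text{ and all }b\in\mathcal B.$$
*Moreover, take any structure with slope $\beta$ that satisfies Assumptions 1–2 and generates the true law. Its law of $\alpha$ given $\|z-z^*\|<r$ converges weakly, as $r\to0$, to the true law of $\alpha$ at $z^*$.*

To see the mechanism, suppose that $x_3=x_4$, and put $\psi_t=1\{y_t-x_t'b\le c\}-\tau$. If $b$ is the slope, the conditional means of $\psi_1$ and $\psi_2$ never have opposite signs for any individual. Hence
$$E[\psi_1\psi_2\,k(y_3)k(y_4)\mid z]\ge0\tag{3.1}$$
for every $c$ and every bounded $k$. The repeated pair contributes the weight $(\int k\,dF_3)^2$, which is nonnegative in every structure. Under the true structure this weight can be concentrated on a narrow range of $\alpha$, where an incorrect $b$ violates (3.1).

**COROLLARY 1.** *Let $T\ge4$ and let the data follow Example 2, with Assumption 1 in force and $g(\cdot,u)$ continuous. Suppose the error laws have bounded densities and characteristic functions that vanish on no interval. Let $\mathcal Z^*$ contain the points of $\mathcal Z$ with a repeated regressor value.*

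*(a) If the differences $x_s-x_t$ over $\mathcal Z^*$ span $\mathbb R^p$, then $\mathcal B=\{\beta\}$.*

*(b) Suppose also that $a$ has unique median zero, and that differences in $w$ between points of $\mathcal Z^*$ with the same $x$ have full rank. Then $\delta(\tau)$ is identified among all structures satisfying Assumptions 1–2 in which $\alpha$ has a conditional median of the form $w'\tilde\delta+\tilde g(x)$, with $\tilde g$ continuous.*

We next ask how often Theorem 1 applies and whether its design requirements are needed. Let $\mathcal Z$ be finite, with a fixed law of $z$. Call a structure *regular* if, at each $z$, the type is a function of a uniform label $\nu$ and $F_t$ has quantile function
$$q_t(u;\nu)=l_t+\int_0^u\dot q_t(r;\nu)\,dr.$$
Here $\dot q_t$ lies between two positive constants, and neither $l_t$ nor $q_t(1;\nu)$ depends on $\nu$. Individuals with the same $z$ thus have densities bounded above and below on a common support in each period.

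For $\mathcal U\subset(0,1)$, let $\mathcal R(\mathcal U)$ contain the regular structures satisfying Assumption 2 for which, at each $u\in\mathcal U$, there is a nonrandom $\beta(u)$ with $q_s(u;\nu)-q_t(u;\nu)=(x_s-x_t)'\beta(u)$. We use the norm $\max_{z,t}(|l_t|+\|\dot q_t\|_\infty)$. A property is *generic* if it holds on a dense $G_\delta$ set.

Define $V=\{0\}$ if $T\le3$. If $T\ge4$, let $V$ be the span of all differences $x_s-x_t$ within histories in $\mathcal Z$ that repeat a value.

**THEOREM 2.** *Let $\mathcal Z$ be finite.*

*(a) Take any structure in $\mathcal R(\{\tau\})$ such that, at every $z$, the support of $\alpha$ has more than $T$ points. Then $\mathcal B$ contains a neighborhood of $\beta$ in $\beta+V^\perp$.*

*(b) Let $\tau\in\mathcal U$. For a generic structure in $\mathcal R(\mathcal U)$, the affine hull of $\mathcal B$ is exactly $\beta+V^\perp$. In particular, the slope is generically point identified if and only if $V=\mathbb R^p$.*

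For example, consider a binary regressor that changes for some individuals. With three periods, its coefficient is identified at no structure covered by part (a). With four periods, every history repeats a value and the coefficient is generically identified.

The set $\mathcal B$ restricts competing structures only at $\tau$. Restricting them at other quantiles preserves every positive conclusion, but part (a) makes no claim about that smaller model.

**THEOREM 3.** *Under Assumptions 1–2 with the chosen $\ell$ and $\kappa$, we have $\Pr(\beta\in\mathcal C_N)\ge1-\gamma$ for every $N$. If $\mathcal B=\{\beta\}$, then $\sup_{b\in\mathcal C_N}\|b-\beta\|\to0$ in probability.*

Completeness is not testable in general (Canay, Santos and Shaikh (2013)). Theorem 3 does not rely on it for coverage. The theorem gives no rate, but one is available at correlated effects laws.

**THEOREM 4.** *Let the data follow Example 2, with $\mathcal Z$ finite.*

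*(a) Suppose that $\mathbb R^p$ is spanned by the differences between regressor values that each occur at least twice in the same history. Suppose the error laws satisfy Assumption 4 in the Appendix: bounded densities, positive near the quantile, some finite moment, and nonvanishing characteristic functions of essentially decreasing modulus. If these characteristic functions decay exponentially, then*
$$\sup_{b\in\mathcal C_N}\|b-\beta\|=O_p(N^{-1/4}\log^2N).$$
*If they are $O(|s|^{-k})$ with $k>0$, the supremum is $O_p\big((N^{-1/4}\log N)^{k/(k+1)}\big)$.*

*(b) Let $x_t\in\{0,1\}$, let $w$ be absent, and let $g(x,u)=g_0(u)+g_1(x)$. Suppose the densities are analytic in the sense of Assumption 5 in the Appendix, and let $\gamma<1/2$. Consider any confidence set with coverage $1-\gamma$ at all structures of Example 2 that have the true $g$ and the true laws of $a$ and $x$. There is $c>0$ such that, for large $N$, its diameter is at least $cN^{-1/4}/\log N$ with true probability at least $1/2-\gamma$.*

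Normal, logistic and Student laws satisfy Assumptions 4 and 5 and have exponentially decaying characteristic functions. The proof of (a) also allows $\ell\equiv0$ and any $\kappa$, so the two bounds can be applied to the same procedure.

Smooth errors make ordinary deconvolution logarithmically slow (Fan (1991)). Here they help, because a repeated pair reveals the average squared modulus of the individual characteristic functions. The data therefore rule out competing structures with rough distributions.

Identification is also stable. In the exponential case of part (a), the proof shows that every structure on $\mathcal Z$ satisfying Assumptions 1–2, with law within a small distance $\varepsilon$ of the true law, has $\|b-\beta\|\le C\sqrt\varepsilon\log^2(1/\varepsilon)$.

## 4. Heterogeneous Preferences

In a demand application, the response to a regressor may itself differ across households at a given quantile. The next result drops Assumption 1.

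**THEOREM 5.** *Let $z$ have positive probability, with $x_1=x_2$ and $x_3=x_4$. Suppose the true structure satisfies Assumption 2, and periods 1 and 3 are complete at $z$. Then every structure that satisfies Assumption 2 and generates the true law has the same law of $(F_1,F_3)$ given $z$.*

For households with this history, the theorem identifies the distribution of the entire individual effect curve $u\mapsto F_3^{-1}(u)-F_1^{-1}(u)$. Its completeness hypothesis is generic in $\mathcal R(\varnothing)$ by Lemma 5.

## 5. Conclusions

Under time homogeneity and conditional independence over time, unrestricted heterogeneity need not prevent point identification in a short panel. Among regular structures on a finite design, four periods and enough histories with a repeated value are generically sufficient. Both are necessary when only one quantile is restricted. In the setting of Theorem 4, assuming correlated location effects improves the diameter of confidence sets by at most logarithmic factors.

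Genericity here is topological, and we obtain no rate at a generic structure. We also give no algorithm for $\mathcal C_N$, whose evaluation at each $b$ is an infinite-dimensional convex feasibility problem.

## Appendix A. Technical Appendix

Tildes mark a competing structure. Constants may change from line to line. Statements about suprema over $\mathcal C_N$ are in outer probability, and an empty supremum is zero.

### A.1. Some useful lemmas

**LEMMA 1.** *Let random distributions satisfy*
$$E[F_1\otimes F_2\otimes P\otimes P]=\tilde E[\tilde F_1\otimes\tilde F_2\otimes\tilde P\otimes\tilde P].$$
*Suppose that:*

*(i) $F_1$ and $F_2$ have the unique $\tau$-quantile $\alpha$, and $|F_t(c)-\tau|\le C|c-\alpha|$;*

*(ii) $\tilde F_1$ and $\tilde F_2$ have unique $\tau$-quantiles $\tilde\alpha$ and $\tilde\alpha+\theta$, with $\theta$ constant;*

*(iii) the $L^2$ closure $H$ of $\{\int k\,dP:k\text{ bounded}\}$ contains all bounded functions of $\alpha$.*

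*Then $\theta=0$. If $Y$ and $\tilde Y$ are drawn from $P$ and $\tilde P$, then $(\alpha,Y)$ and $(\tilde\alpha,\tilde Y)$ have the same law.*

*Proof.* The last two coordinates give $E(\int k\,dP)^2=\tilde E(\int k\,d\tilde P)^2$. Thus $W:\int k\,dP\mapsto\int k\,d\tilde P$ is well defined and extends to a linear isometry on $H$, with $W1=1$.

Put $D_c=(F_1(c)-\tau)(F_2(c+\theta)-\tau)$, and define $\tilde D_c$ likewise. By (ii), $\tilde D_c\ge0$. Using all four coordinates and then continuity,
$$E[D_cK^2]=\tilde E[\tilde D_c(WK)^2]\ge0\qquad(K\in H).\tag{A.1}$$
If $\theta\ne0$, choose $c$ such that $\alpha$ lies strictly between $c$ and $c+\theta$ with positive probability. On that event $D_c<0$, and its indicator contradicts (A.1). Hence $\theta=0$.

Let $I$ be a bounded interval of positive length. Split it into $n$ equal intervals $I_j$, choose rational $c_j\in I_j$, and put $K_j=1\{\alpha\in I_j\}$. For $\eta>0$, let $\Omega_\eta$ be the event that $\tilde D_c\ge\eta$ for all rational $c\in I$. By (A.1) and (i),
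$$\eta\|1_{\Omega_\eta}WK_j\|^2\le E[D_{c_j}K_j^2]\le C^2|I|^2n^{-2}\|K_j\|^2.$$
Since $\sum_j\|K_j\|\le\sqrt n$,
$$\|1_{\Omega_\eta}W1\{\alpha\in I\}\|\le C|I|(\eta n)^{-1/2}\longrightarrow0.$$
By monotonicity and (ii), the events $\Omega_\eta$ cover $\{\tilde\alpha\notin\bar I\}$. So $W1\{\alpha\in I\}$ vanishes there.

Partition the line into bounded intervals $J_m$ whose endpoints are not atoms of $\tilde\alpha$. In the $L^2$ identity $1=\sum_mW1\{\alpha\in J_m\}$, the $m$th term vanishes outside $\{\tilde\alpha\in J_m\}$. Therefore $W1\{\alpha\in J_m\}=1\{\tilde\alpha\in J_m\}$. Because $W$ preserves inner products,
$$E[1\{\alpha\in J_m\}k(Y)]=\tilde E[1\{\tilde\alpha\in J_m\}k(\tilde Y)].$$
Varying the partition and $k$ proves the claim. □

**LEMMA 2.** *Let a sequence of structures satisfy Assumptions 1–2 with the same $\ell,\kappa$ and slopes $b_n$. Suppose their laws of $(y,z)$ converge weakly to $\mu$. Suppose either that $b_n$ is bounded, or that no nonzero vector is $\mu$-almost surely orthogonal to all $x_s-x_t$. Then a subsequence of the structures and their slopes converges to a structure and its slope. The limit satisfies Assumptions 1–2 and generates $\mu$.*

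*Proof.* The mean measures $EF_t$ are tight, so the random measures $F_t$ are tight in the weak topology. So are the $\xi_t$, because
$$\min(\tau,1-\tau)\Pr(|\xi_t|>c)\le\Pr(|y_t|>c).$$
Suppose $\|b_n\|\to\infty$ and $b_n/\|b_n\|\to v$ along a subsequence. Dividing $(x_s-x_t)'b_n=\xi_s-\xi_t$ by $\|b_n\|$ gives $(x_s-x_t)'v=0$ almost surely under $\mu$, which is excluded.

We can therefore extract limits of $b_n$ and of the laws of $(z,A)$. The inequalities in Assumption 1 define a closed set of pairs $(\xi_t,F_t)$ by the portmanteau theorem. Assumption 2 is also closed. Finally, the map $(F_t)_t\mapsto\bigotimes_tF_t$ is continuous, so the limit generates $\mu$. □

In the next two lemmas, all given densities take values in $[c,C]$ on their compact supporting intervals, and weights $\pi_k$ lie in $[\sigma,1]$, with $c,\sigma>0$. All bounds, including the meaning of "small", depend only on $c,C,\sigma,\eta,\tau,T$. The constructed densities have the same supports and are uniformly bounded above and below. Write
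$$\Lambda_\xi(f)=\int_{-\infty}^\xi f-\tau\int f.$$
For positive $f$, this vanishes exactly at the $\tau$-quantile of $f/\int f$.

**LEMMA 3.** *For $t\le T$ and $k=0,\dots,T$, let $f_{tk}$ be a density on $S_t$ with $\tau$-quantile $\xi_{tk}$. Suppose $|\xi_{tj}-\xi_{tk}|\ge\eta>0$ for $j\ne k$. For small $\theta\in\mathbb R^T$, the function $\sum_k\pi_k\bigotimes_tf_{tk}$ is a finite positive combination of product densities, each having marginal $\tau$-quantiles $(\xi_{tk}+\theta_t)_{t\le T}$ for some $k$.*

*Proof.* Put $\Lambda_{tk}=\Lambda_{\xi_{tk}+\theta_t}$. For a small fixed $r_0$, let $h_{tk}$ equal $1/r_0$ on the interval of length $r_0$ to the left of $\xi_{tk}+\theta_t$, equal $-1/r_0$ on the one to its right, and vanish elsewhere. Then $\Lambda_{tk}(h_{tj})=1\{j=k\}$.

The density $f^\circ_{tk}=f_{tk}-\Lambda_{tk}(f_{tk})h_{tk}$ has the required quantile and is uniformly within $O(\|\theta\|)$ of $f_{tk}$. By telescoping,
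$$D=\sum_k\pi_k\Big(\bigotimes_tf_{tk}-\bigotimes_tf^\circ_{tk}\Big)$$
is a sum of $T(T+1)$ product functions with supremum norm $O(\|\theta\|)$.

Write each factor $v_t$ as $v_t^\circ+\sum_j\Lambda_{tj}(v_t)h_{tj}$, so that every $\Lambda_{tk}$ annihilates $v_t^\circ$. Expand the products. Each resulting term involves at most $T$ of the $T+1$ indices $j$. Hence
$$D=\sum_{n=1}^{n_0}d_n\bigotimes_tv_{nt},\qquad0\le d_n=O(\|\theta\|),\qquad\|v_{nt}\|_\infty\le1.$$
Here $n_0$ depends only on $T$, and each $n$ has an index $k(n)$ with $\Lambda_{t,k(n)}(v_{nt})=0$ for all $t$.

Split each $\pi_k\bigotimes_tf^\circ_{tk}$ into $n_0$ equal parts, and add term $n$ of $D$ to the $n$th part for $k=k(n)$. Let $(\epsilon_t)$ be uniform on the sign vectors with product one, and put $r=(n_0d_n/\pi_k)^{1/T}$. Then
$$\bigotimes_tf^\circ_{tk}+r^T\bigotimes_tv_{nt}=E_\epsilon\bigotimes_t(f^\circ_{tk}+r\epsilon_tv_{nt}).$$
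For small $\theta$, each factor on the right is at least $c/2$ and is annihilated by $\Lambda_{tk}$. Normalizing the factors completes the proof. □

**LEMMA 4.** *Let $f_0,f_1$ be densities on $S$ with $\tau$-quantiles satisfying $\xi_1-\xi_0\ge\eta>0$. Let $\bar f_0,\bar f_1$ be densities on $\bar S$ with $\tau$-quantiles $\xi_0+d_0$ and $\xi_1+d_0$. For small $\theta$, the function $\sum_k\pi_kf_k\otimes f_k\otimes\bar f_k$ is a positive combination of five product densities $f\otimes f\otimes\bar f$. In each, the $\tau$-quantile of $\bar f$ minus that of $f$ is $d_0+\theta$.*

*Proof.* For a large fixed $R\ge4$, the functions
$$P_-=Rf_0-f_1,\qquad P_m=f_0+f_1,\qquad P_+=Rf_1-f_0$$
are positive. Since $\Lambda_{\xi_0}(f_1)\le-c\eta$ and $\Lambda_{\xi_1}(f_0)\ge c\eta$, their quantiles satisfy
$$\xi_-<\xi_0<\xi_m<\xi_1<\xi_+.$$
All gaps are bounded below, and the two outer gaps are $O(1/R)$. After adding $d_0+\theta$, the five points therefore lie in $\bar S$, away from its ends.

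Any strictly increasing vector $(\lambda_1,\dots,\lambda_5)$ is the vector of values of $\Lambda$, at these shifted points, of a positive step function on $\bar S$. To see this, give the inner intervals masses $\lambda_{j+1}-\lambda_j$. Give the outer intervals masses $\tau M+\lambda_1$ and $(1-\tau)M-\lambda_5$, with $M$ large.

For $|s_0|,|s_1|\le1/2$, choose such functions $Q_-$ and $Q_+$ with respective vectors
$$(0,\tfrac12,1,\tfrac R2+s_1,R),\qquad(-R,-\tfrac R2+s_0,-1,-\tfrac12,0).$$
The mixed terms in $f_0$ and $f_1$ cancel in the identity
$$\begin{aligned}&P_-^{\otimes2}\otimes Q_-+P_+^{\otimes2}\otimes Q_++RP_m^{\otimes2}\otimes(Q_-+Q_+)\\&\qquad=(R+1)\big[f_0^{\otimes2}\otimes Q_0+f_1^{\otimes2}\otimes Q_1\big],\end{aligned}\tag{A.2}$$
where $Q_0=RQ_-+Q_+$ and $Q_1=Q_-+RQ_+$. The three products on the left have the required quantile difference. Also $\Lambda_{\xi_k+d_0+\theta}(Q_k)=s_k$.

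Fix $\rho>0$ so small that $\pi_k\bar f_k-\rho Q_k\ge\sigma c/2$ for all admissible $s_0,s_1$. Set
$$s_k=\pi_k\Lambda_{\xi_k+d_0+\theta}(\bar f_k)/\rho,$$
which is admissible for small $\theta$. The two products $f_k^{\otimes2}\otimes(\pi_k\bar f_k-\rho Q_k)$ then have the required difference. Adding $\rho/(R+1)$ times the left side of (A.2) recovers the given function. □

**LEMMA 5.** *For finite $\mathcal Z$ and any $\mathcal U$, every period is complete at every $z$ for a generic structure in $\mathcal R(\mathcal U)$.*

*Proof.* The equalities defining $\mathcal R(\mathcal U)$ are closed linear conditions, and positivity is open. So $\mathcal R(\mathcal U)$ is open in a Banach space, and Baire's theorem applies.

Fix $z$, $t$, a dyadic interval $J$ and an integer $n$. Consider the structures for which some bounded Lipschitz $k$ satisfies
$$\Big\|\int_0^1k(q_t(u;\cdot))\,du-1_J\Big\|_{L^2}<1/n.$$
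This set is open, and it suffices to show that it is dense.

Let $\omega$ be a positive multiple of $2\pi/(q_t(1;\nu)-l_t)$. At this $z$, add
$$\eta1_J(\nu)\,\omega^{-1}\sin\{\omega(q_t(u;\nu)-l_t)\}$$
to the quantile function of every period. Endpoints and differences between periods are unchanged. The perturbation has norm $O(\eta)$, uniformly in $\omega$.

Take $k(y)=\cos\{\omega(y-l_t)\}$. Because $F_t$ has a density, the phase $\omega(q_t-l_t)$ becomes uniform modulo $2\pi$ as $\omega\to\infty$. The conditional mean of $k$ in the perturbed structure therefore converges, boundedly and for almost every $\nu$, to
$$\frac1{2\pi}\int_0^{2\pi}\cos\{\phi+\eta1_J(\nu)\sin\phi\}\,d\phi=c_\eta1_J(\nu).$$
Here $c_\eta=-\eta/2+O(\eta^3)$ is nonzero for small $\eta>0$. Use $k/c_\eta$ with $\omega$ large. □

**LEMMA 6.** *Let $G_0,G_1$ satisfy Assumption 4 below, with characteristic functions $\varphi_0,\varphi_1$. Let $(P_0,P_1)$ be a random pair of distributions with characteristic functions $p_0,p_1$. Define*
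$$\Delta(\omega)=E[p_0(\omega_1)p_0(\omega_2)p_1(\omega_3)p_1(\omega_4)]-\varphi_0(\omega_1)\varphi_0(\omega_2)\varphi_1(\omega_3)\varphi_1(\omega_4).$$
*Suppose $\iint|\Delta(M(s,v)')|^2\varpi(s)\varpi(v)\,ds\,dv\le\varepsilon^2$ for every $M\in\{-1,0,1\}^{4\times2}$ with zero column sums. Let $\varepsilon$ be small, $L=\log(1/\varepsilon)$ and $1\le S\le\varepsilon^{-1/2}$. Put*
$$\mathcal E=\sqrt\varepsilon\,L(S+L)+\int_S^\infty(|\varphi_0|+|\varphi_1|)\frac{ds}s.$$
*Then, with probability at least $1/2$, a common translation of $P_0$ and $P_1$ makes $\sup_y|P_j(y)-G_j(y)|\le C\mathcal E$ for $j=0,1$. The constants depend only on $G_0,G_1$.*

*Proof.* Choose $c\in(0,1]$ with $|\varphi_j|\ge1/2$ on $[-2c,2c]$. Put $Z_j=p_j/\varphi_j$, so that $|Z_j|\le2$ on that interval. Define
$$R_j(s,v)=Z_j(s+v)-Z_j(s)Z_{1-j}(v),\qquad m_j(s,v)=\min(|\varphi_j(s)|,|\varphi_j(s+v)|).$$
We have
$$\begin{aligned}|R_j|^2={}&Z_j(s+v)Z_j(-s-v)-2\operatorname{Re}\{Z_j(s)Z_j(-s-v)Z_{1-j}(v)\}\\&+Z_j(s)Z_j(-s)Z_{1-j}(v)Z_{1-j}(-v).\end{aligned}$$
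For $|v|\le c$, each of the three products has expectation within $4|\Delta|/m_j^2$ of one. In each case $\Delta$ is evaluated at $M(s,v)'$ for an admissible $M$. The same holds for $R_0(0,v)$ and $R_0(v,-v)$, using matrices with a zero column.

Similarly, $E|p_j(s)|\le|\varphi_j(s)|+|\Delta|^{1/2}$ at an admissible argument. Note that $\varpi\ge1/(2\pi)$ on $[-1,1]$, and that $1/s\le CL^2\varpi(s)$ whenever $|\log s|\le CL$.

By Jensen's and Markov's inequalities, the following bounds hold together with probability at least $1/2$:
$$\int_{-c}^c\int_{\mathbb R}m_j^2|R_j|^2\varpi(s)\,ds\,dv\le C\varepsilon,\tag{A.3}$$
$$\int_{-c}^c\big(|Z_0(v)-Z_1(v)|^2+|1-Z_0(v)Z_1(-v)|^2\big)\,dv\le C\varepsilon,\tag{A.4}$$
$$\int_S^{1/\varepsilon}|p_j|\frac{ds}s\le C\mathcal E.\tag{A.5}$$
Fix such a realization. A common translation preserves these bounds.

*Step 1: choosing the translation.* By (A.4), $\int_{-c}^c|p_0|^2\ge c/16$ for small $\varepsilon$. This integral is the $P_0$-average over $y$ of the real number $\int_{-c}^cp_0(v)e^{-ivy}dv$. After a translation, therefore, $\int_{-c}^cp_0\ge c/16$.

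Choose a fixed smooth $\chi$, compactly supported in $(-c,c)$, with $\chi(-v)=\overline{\chi(v)}$ and $\int_{-c}^c|\chi-\varphi_0|\le c/64$. Put
$$Y(s)=\int\chi(v)Z_0(s+v)\,dv,\qquad\text{so that}\qquad Y'(s)=-\int\chi'(v)Z_0(s+v)\,dv.$$
Then $Y(-s)=\overline{Y(s)}$ and $Y(0)\ge c/32$. Hence $Y'(0)=ia_0Y(0)$ for a real $a_0$ with $|a_0|\le C$.

By (A.3) and (A.4), $Z_0(s+v)-Z_0(s)Z_0(v)$ is $O(\sqrt\varepsilon)$ in $L^2([-c,c]^2)$. Integrating against $\chi$ and $-\chi'$ shows that $Y-Y(0)Z_0$ and $Y'-Y'(0)Z_0$ are $O(\sqrt\varepsilon)$ in $L^2[-c,c]$. So is $Y'-ia_0Y$. Integration gives $Y(s)=Y(0)e^{ia_0s}+O(\sqrt\varepsilon)$ on $[-c,c]$. After a second translation, and by (A.4),
$$\|Z_j-1\|_{L^2[-c,c]}\le C\sqrt\varepsilon,\qquad j=0,1.\tag{A.6}$$

*Step 2: low frequencies.* For $0<s\le c/2$, average $R_j(s,v)$ over $|v|\le c/2$. By (A.6),
$$|Z_j(s)-1|\le C\sqrt\varepsilon+C\int_{-c}^c|R_j(s,v)|\,dv.$$
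Let $\rho$ be the moment order in Assumption 4, and put $s_0=\varepsilon^{1+1/\rho}$. Using (A.3), and (A.6) on $[c/2,c]$, we get
$$\int_{s_0}^c|p_j-\varphi_j|\frac{ds}s\le C\sqrt\varepsilon L^2.$$

*Step 3: higher frequencies.* For each $j$, use (A.3) and (A.6) to choose $v\in[c/2,c]$ such that $\zeta=Z_{1-j}(v)$ satisfies
$$|\zeta-1|\le C\sqrt\varepsilon,\qquad\int m_j^2|R_j|^2(s,v)\varpi(s)\,ds\le C\varepsilon.$$
For $0\le r<v$ and $1\le n\le S/v$,
$$Z_j(r+nv)=\zeta^nZ_j(r)+\sum_{k=0}^{n-1}\zeta^{n-1-k}R_j(r+kv,v).$$
Since $S\le\varepsilon^{-1/2}$, these powers of $\zeta$ are bounded and $|\zeta^n-1|\le Cn\sqrt\varepsilon$. Assumption 4 gives $|\varphi_j(r+nv)|\le Cm_j(r+kv,v)$. Subtract one, multiply by $\varphi_j(r+nv)$, and integrate over $r$:
$$\int_{nv}^{(n+1)v}|p_j-\varphi_j|\le Cn\sqrt\varepsilon+C\int_0^{nv}m_j|R_j|\,ds\le CnL\sqrt\varepsilon.$$
The last inequality uses Cauchy–Schwarz and $\int_0^{nv}\varpi^{-1}\le Cn^2L^2$. Divide by $nv$ and sum over $n$. With Step 2 and (A.5), this gives
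$$\int_{s_0}^{1/\varepsilon}|p_j-\varphi_j|\frac{ds}s\le C\mathcal E.\tag{A.7}$$

*Step 4: inversion.* Let $h$ be any trapezoid of height one, with base length $K=\varepsilon^{-1/\rho}$ and sides of width $\sqrt\varepsilon$. Its Fourier transform is bounded by $\min\{K,2/|s|,4/(\sqrt\varepsilon s^2)\}$. Fourier inversion and (A.7) give $|\int h\,d(P_j-G_j)|\le C\mathcal E$.

For $|y|\le K/3$, use the bases $[y-K,y]$ and $[y,y+K]$. The density of $G_j$ is bounded, and its mass outside $[-K/2,K/2]$ is $O(\varepsilon)$. Hence
$$P_j((-\infty,y))\ge G_j(y)-C\mathcal E,\qquad P_j((y,\infty))\ge1-G_j(y)-C\mathcal E.$$
Monotonicity and the same tail bound handle the remaining $y$. □

### A.2. Assumptions and proofs

Theorem 4 uses the following conditions.

**ASSUMPTION 4.** *Each error law has a bounded density, bounded away from zero near its $\tau$-quantile, and a finite absolute moment of some order $\rho>0$. Its characteristic function $\varphi$ has no zeros and satisfies $|\varphi(s')|\le C|\varphi(s)|$ for $0\le s\le s'$.*

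**ASSUMPTION 5.** *The variables $a$, $g_0(u)$ and $g_0(u)+\beta(u)$ have positive densities. For some $\sigma>0$, each density $f$ extends holomorphically to the strip $\{y+iv:|v|<2\sigma\}$, where $|f(y+iv)|\le Cf(y)$.*

*Proof of Theorem 1.* Relabel the periods so that the repeated pair is $(3,4)$. Take a competing structure with slope $b$, and condition it on a sequence of balls shrinking to $z^*$. By Assumption 3, the conditional laws of $y$ converge to the true law at $z^*$.

Lemma 2 gives a subsequential limit structure at $z^*$ that generates this law. It has unique quantiles and $\tilde F_3=\tilde F_4$. The true structure at $z^*$ has the same two properties, by the same closedness argument.

Subtract $x_t^{*\prime}\beta$ from $y_t$. The true quantiles become $\alpha$. The competing ones become $\alpha^\dagger+\theta_t$, where
$$\alpha^\dagger=\tilde\alpha+x_1^{*\prime}(b-\beta),\qquad\theta_t=(x_t^*-x_1^*)'(b-\beta).$$
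Lemma 1 gives $\theta_2=0$. It also shows that $y_3-\alpha^\dagger$ in the competing structure has the law of $y_3-\alpha$ in the true one. These laws have unique $\tau$-quantiles $\theta_3$ and zero, so $\theta_3=\theta_4=0$. Any further period can replace period 2.

If $b=\beta$, Lemma 1 gives $\tilde\alpha$ the true law of $\alpha$ in every subsequential limit. This proves the last statement. □

*Proof of Corollary 1.* Assumption 3 follows from the continuity of $g$ and the bounded densities. Given $z$, the type is a function of $a$. If $h(a)$ is orthogonal to $H_t$, then $\varphi(s)E[h(a)e^{isa}]=0$ for all $s$, where $\varphi$ is the error characteristic function. The second factor is continuous and vanishes on a dense set, so $h=0$. Every period is thus complete, and Theorem 1 gives (a).

For (b), zero is a median of $\tilde\alpha-w'\tilde\delta-\tilde g(x)$ on every ball around $z^*\in\mathcal Z^*$. It remains a median in the weak limit. By Theorem 1,
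$$w^{*\prime}\tilde\delta+\tilde g(x^*)=w^{*\prime}\delta(\tau)+g(x^*,\tau).$$
Differencing across points with the same $x^*$ gives $\tilde\delta=\delta(\tau)$. □

*Proof of Theorem 2.* (a) Let $b-\beta\in V^\perp$ be small. We construct a structure with slope $b$ separately at each $z$. If $x_t'(b-\beta)$ is constant over $t$, we only shift $\alpha$. In every remaining case, either all $x_t$ are distinct, or $T=3$ and exactly two are equal. Put $n=T+1$ in the first case and $n=2$ in the second.

Choose $n$ closed intervals $I_k$, each containing $\alpha$ with positive probability, at mutual distances at least $2\eta>0$. Let $k(A)$ index an interval nearest to the effect of type $A$. Draw $A$ from the true conditional law. For each $k\ne k(A)$, draw a further type conditionally on $\alpha\in I_k$. The resulting $n$ effects are $\eta$-separated.

Give each further type weight $\sigma$, and give $A$ weight
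$$1-\sigma\sum_k\frac{\Pr(k(\cdot)\ne k)}{\Pr(\alpha\in I_k)}\,1\{\alpha(A)\in I_k\}.$$
For small $\sigma$, all weights lie in $[\sigma,1]$. The expected weighted sum of these point masses is the true conditional law of the type.

Apply Lemma 3 to each tuple in the first case, with $\theta_t=x_t'(b-\beta)$. In the second case, label the periods so that $x_1=x_2$. Then apply Lemma 4 with $d_0=(x_3-x_1)'\beta$ and $\theta=(x_3-x_1)'(b-\beta)$.

Both constructions are explicit, hence measurable, and their constants are uniform over tuples. Averaging expresses the true law of $y$ as a mixture of products with quantiles $x_t'b+\tilde\alpha$. The uniform density bounds give Assumption 1. Equal regressors receive equal distributions, which gives Assumption 2 because $\mathcal Z$ is finite.

(b) The support condition in (a) is open. It is also dense. At any $z$ where it fails, add $\eta\nu u(1-u)$ to every $q_t$; this makes $\alpha$ atomless. By Lemma 5, a generic structure satisfies the support condition and is complete. Regular structures satisfy Assumption 3, so Theorem 1 gives $\mathcal B\subset\beta+V^\perp$ when $T\ge4$. This inclusion is trivial when $T\le3$. Part (a) completes the proof. □

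*Proof of Theorem 3.* Let $\mu$ be the true law and $\hat\mu$ the empirical law. Let $\mu_N$ combine the empirical law of $z$ with the true conditional law of $y$. Almost surely, $\mu_N$ is generated by a structure with slope $\beta$ that meets the first two requirements of Section 2.1.

Given the regressors, the difference between the characteristic functions of $\hat\mu$ and $\mu_N$ is an average of independent centered variables with variances at most one. Thus $Ed^2(\hat\mu,\mu_N)\le1/N$, and Markov's inequality gives coverage.

Likewise $Ed^2(\hat\mu,\mu)\le1/N$. All laws $\tilde\mu$ admitted in the definition of $\mathcal C_N$ therefore satisfy
$$d(\tilde\mu,\mu)\le(\gamma N)^{-1/2}+d(\hat\mu,\mu)=O_p(N^{-1/2}).\tag{A.8}$$
Convergence to $\mu$ in $d$ gives Lebesgue-almost-everywhere convergence of characteristic functions along subsequences, and hence weak convergence.

If $\mathcal B=\{\beta\}$, no nonzero vector is almost surely orthogonal to all $x_s-x_t$, since it could be added to $\beta$. Lemma 2 then shows that the slopes of any admissible sequence with $d(\tilde\mu,\mu)\to0$ converge to $\beta$. Together with (A.8), this proves the result. □

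*Proof of Theorem 4.* (a) Consider a structure on $\mathcal Z$ with slope $b$ and $d(\tilde\mu,\mu)\le\varepsilon$. The matrix $(e^{-\|z-z'\|^2/2})_{z,z'\in\mathcal Z}$ is positive definite. Integrating over $\pi_z$ therefore gives, for each $z_0\in\mathcal Z$,
$$\int\big|\tilde E[e^{i\omega'y}1\{z=z_0\}]-E[e^{i\omega'y}1\{z=z_0\}]\big|^2d\pi_y(\omega)\le C\varepsilon^2.$$
Since $\pi_y$ has an atom at zero, the two probabilities of $z_0$ differ by $O(\varepsilon)$. The conditional characteristic functions thus differ by $O(\varepsilon)$ in $L^2(\pi_y)$.

Take a history with $x_1=x_2$ and $x_3=x_4$, after relabeling. At frequencies summing to zero, $a$ drops out of the true characteristic function. Lemma 6 therefore applies to $(\tilde F_1,\tilde F_3)$, with $\varepsilon$ multiplied by a constant.

For small $\mathcal E$, the lower density bounds convert its conclusion into a bound on quantiles. The quantile difference of the competing pair is the constant $(x_3-x_1)'b$. Hence
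$$|(x_3-x_1)'(b-\beta)|\le C\mathcal E.$$
Take $S$ to be a large multiple of $L$ under exponential decay, and $S=(\sqrt\varepsilon L)^{-1/(k+1)}$ under polynomial decay. Then $\mathcal E$ is $O(\sqrt\varepsilon L^2)$ or $O((\sqrt\varepsilon L)^{k/(k+1)})$, respectively. The spanning condition and (A.8) complete the proof.

(b) Let $f_1$ be the density of $g_0(u)+\beta(u)$, and let $q$ be its $\tau$-quantile. Cauchy's formula and Assumption 5 show that $f_1'$ is integrable, so $f_1$ is bounded. Put
$$\omega=\frac{\log N}\sigma,\qquad\eta=c_0N^{-1/4},\qquad h(y)=\sin\{\omega(y-q)\}-m,$$
where $m$ makes $\int hf_1=0$. Shifting the contour by $i\sigma$ gives $m=O(1/N)$.

Replace $f_1$ by $f_1(1+\eta h)$, and let $\tilde\beta(u)$ be the new quantile function minus $g_0(u)$. This is again a structure of Example 2 with the same $g$ and the same laws of $a$ and $x$. Integration by parts and the Riemann–Lebesgue lemma give
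$$\int_{-\infty}^qhf_1=-\frac{f_1(q)+o(1)}\omega.$$
Therefore $|\tilde\beta(\tau)-\beta(\tau)|\ge c\eta/\omega$ for large $N$.

The likelihood ratio for one individual is
$$E\Big[\prod_{t:x_t=1}\{1+\eta h(y_t-g_1(x)-a)\}\,\Big|\,y,x\Big].$$
The posterior density of $a$ is proportional to a product of $T+1$ functions obeying the bound in Assumption 5. Another contour shift gives $|E[e^{i\omega a}\mid y,x]|\le C^{T+1}/N$. The linear terms in the likelihood ratio are thus $O(\eta/N)$, and the ratio is $1+O(\eta^2)$ uniformly.

The chi-square divergence between the two samples is at most $(1+Cc_0^4/N)^N-1$. Choose $c_0$ so that their total variation distance is at most $1/2-\gamma$. Under the true law, the confidence set then contains both slopes with probability at least $1-2\gamma-(1/2-\gamma)=1/2-\gamma$. □

*Proof of Theorem 5.* Condition on $z$. For bounded $k$ and $h$, write $K=\int k\,dF_1$ and $J=\int h\,dF_3$, and define $\tilde K$ and $\tilde J$ likewise.

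As in Lemma 1, periods $(1,2)$ and $(3,4)$ define isometries $W:K\mapsto\tilde K$ and $W':J\mapsto\tilde J$. By completeness, both are defined on all square integrable functions of the true type. Periods 1 and 3 give $\langle WK,W'J\rangle=\langle K,J\rangle$. By density, $W=W'$.

All four periods give $\|\tilde K\tilde J\|=\|KJ\|$. Periods 1, 2 and 3, together with density, give $\langle\tilde K\tilde J,WX\rangle=\langle KJ,X\rangle$ for every square integrable $X$. Taking $X=KJ$ shows that
$$\|\tilde K\tilde J-W(KJ)\|^2=0.$$
Since $K$, $J$, $\tilde K$ and $\tilde J$ are bounded, density now gives $W(XJ)=(WX)\tilde J$ and $W(XK)=(WX)\tilde K$ for every $X$.

By induction, $W$ maps each finite product of variables $K$ and $J$ to the corresponding product with tildes. It preserves expectations because $W1=1$. All joint moments of these bounded variables therefore agree in the two structures, and they determine the law of $(F_1,F_3)$. □
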